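# Quantile regression with a mismeasured covariate and no excluded instrument

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a nonparametric quantile regression with a mismeasured scalar regressor can be identified from a single measurement when no variable is excluded from the outcome equation. The correctly measured covariates may affect the outcome through any continuous rank-preserving transformation, and they may change the distribution of the measurement error. They must shift the true regressor additively and with full support, the error must be centered and classical given the covariates, and smoothness, nonvanishing and tail conditions must hold. The model is then identified unless the regressor and the disturbance enter through a linear index, a case that can be recognized from the distribution of the data. If the covariate effects are known to be additive, the exception shrinks to the linear model with a normal first-stage residual. Outside the linear index case, a rank-based estimator is consistent, given a compact parameter space and consistent first steps.

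## 1 Introduction

Methods that correct quantile regressions for a mismeasured regressor generally rely on outside information. This may be a model for the error or a repeated measurement (Wei and Carroll (2009), Firpo, Galvao, and Song (2017)), or an instrument that is excluded from the outcome equation (Schennach (2008), Hu and Schennach (2008)). Many datasets contain none of these. They do contain correctly measured covariates that predict the regressor, but such covariates usually affect the outcome as well. Family background, for example, predicts cognitive skill and also has its own effect on earnings.

This paper shows that such covariates can be enough. Let $Q_\tau(x^*,w)$ be the $\tau$ quantile of an outcome $y$ given an unobserved scalar regressor $x^*$ and a covariate vector $w$. The model is

$$Q_\tau(x^*,w)=\Lambda\big(w,g(x^*,\tau)\big), \tag{1}$$

$$x^*=Z(w)+\Delta x^*,\qquad x=x^*+\Delta x, \tag{2}$$

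where only $(y,x,w)$ is observed. The functions $\Lambda$, $g$ and $Z$ are unknown, as are all distributions, and $\Lambda$ is only required to be continuous and strictly increasing in its second argument. Equivalently, $y=\Lambda(w,y^*)$, where the latent index $y^*$ has conditional quantiles $g(x^*,\tau)$. The covariates can thus change the level, the spread and the shape of the outcome distribution. They cannot change the way in which $x^*$ and the disturbance rank individuals. Rank-preserving effects are familiar from Athey and Imbens (2006) and D'Haultfœuille, Hoderlein, and Sasaki (2023). Some restriction on the effect of $w$ is unavoidable: without one, and with $\Delta x$ independent of $w$, the data are always consistent with $x^*=x$.

Our starting point is Schennach (2008), who builds on Schennach (2007) and treats the case $\Lambda(w,q)=q$. She recovers the distribution of $\Delta x^*$ by following one event $\{y^*\le q\}$ as $Z(w)$ varies. Any threshold $q$ will do, so her model has a continuum of overidentifying restrictions. We show that, with classical measurement error, these restrictions can replace the exclusion of $w$. The difficulty is that the event $\{y^*\le q\}$ is no longer observed. We do not know which quantile of $y$ at one value of $w$ corresponds to a given quantile at another.

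The closest earlier result is that of Ben-Moshe, D'Haultfœuille, and Lewbel (2017), who introduced the use of included covariates in this setting. They identify the additive mean regression $y=g(x^*)+h(w)+\varepsilon$, and they allow interactions when the regression is polynomial. Model (1) is additive neither in the covariates nor in the disturbance, and its direct effect is an unknown function of both $w$ and $y^*$. Reiersøl (1950), Schennach and Hu (2013) and Hu, Schennach, and Shiu (2022) need no covariate, but their outcome equations have an additive independent disturbance, so that all quantile curves are parallel. Klein and Vella (2010) and Lewbel (2012) replace exclusion by heteroskedasticity in linear models. Hu and Schennach (2008) allow a general first stage and nonclassical errors, but require exclusion and completeness. Evdokimov and Zeleneev (2024) avoid completeness through a small-error approximation and retain exclusion.

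Theorem 1 shows that model (1)–(2) is identified unless $y^*=G(x^*+\eta)$ for a monotone $G$ and an independent disturbance $\eta$. If $\Delta x$ is independent of $w$, this exception occurs exactly when the copula of $(y,x)$ given $w$ does not vary with $w$. No completeness condition is placed on the outcome, and $g$ need not be monotone in $x^*$. Theorem 2 shows that, among models with additive covariate effects, identification can fail only if $y^*$ is linear in $x^*$ with an independent disturbance and $\Delta x^*$ is normal.

These results have a price, and they do not contain Schennach's theorem as a special case. We keep her assumptions that $\Delta x^*$ is independent of $w$ and that $Z(w)$ has full support. We strengthen her mean restriction on $\Delta x$ to conditional independence. We also need a continuous outcome, a smooth positive density for $\Delta x^*$, a nonvanishing condition and two tail conditions. One of the tail conditions requires the quantiles of $y^*$ to diverge at one end of the range of $x^*$.

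## 2 Identification

We first state the structure of the model. Write $z=Z(w)$ and $\varepsilon=x-z$.

**Assumption 1** *Equation (2) holds and:*

*(i) $y=\Lambda(w,y^*)$, where $\Lambda$ is measurable, $\Lambda(w,\cdot)$ is continuous and strictly increasing on $\mathbb R$, and $P[y^*\le q\mid x^*,w]=F_q(x^*)$;*

*(ii) $\Delta x^*$ is independent of $w$ and has mean zero;*

*(iii) $\Delta x$ is independent of $(x^*,y^*)$ given $w$, and $E[\Delta x\mid w]=0$.*

It follows that $z=E[x\mid w]$, so that $z$ and $\varepsilon$ are observable. Apart from its mean, the distribution of $\Delta x$ may depend on $w$ in any way. Additional covariates for which (i) or (ii) is implausible can be held fixed throughout.

**Assumption 2** *The support of $z$ is $\mathbb R$.*

**Assumption 3** *For almost every $w$, $E[e^{\mathbf is\varepsilon}\mid w]\neq0$ for $s$ in a dense subset of $\mathbb R$.*

**Assumption 4** *(i) $\Delta x^*$ has finite variance and a positive, locally absolutely continuous density $f$ with $\int\exp(|f'/f|^{\alpha})f<\infty$ for some $\alpha>0$.*

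*(ii) $F_q(t)$ and $\rho_q(t)=\partial F_q(t)/\partial q$ are continuous on $\mathbb R^2$. Moreover, $\rho_q(t)$ is positive and is bounded on $\mathcal Q\times\mathbb R$ for each compact set $\mathcal Q$.*

A model satisfying Assumptions 1–4 is called *admissible*. In such a model, $g(t,\tau)$ is the unique solution $q$ of $F_q(t)=\tau$.

Since $\Lambda$ is unrestricted, we work with the rank of $y$ given $w$.

**Definition 1** *Let $\mathbf i=\sqrt{-1}$, $V=F_{y|w}(y\mid w)$, $\phi(s)=E[e^{\mathbf is\Delta x^*}]$ and*

$$N(s,q,z)=\int F_q(z+u)f(u)e^{\mathbf isu}\,du,\qquad v(q,z)=N(0,q,z)=P[y^*\le q\mid z].$$

*For $p\in(0,1)$, let $q(p,z)$ solve $v(q,z)=p$. When $\phi(s)\ne0$, let*

$$W(s,p,z)=N(s,q(p,z),z)/\phi(s).$$

Assumption 1 gives $V=v(y^*,z)$, and therefore

$$E\big[1(V\le p)e^{\mathbf is\varepsilon}\mid w\big]=E[e^{\mathbf is\Delta x}\mid w]\,N(s,q(p,z),z),\qquad E[e^{\mathbf is\varepsilon}\mid w]=E[e^{\mathbf is\Delta x}\mid w]\,\phi(s). \tag{3}$$

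The ratio of these two observable quantities is $W$. Both the direct effect and the distribution of the measurement error have dropped out of it.

The remaining conditions are imposed only on the model that generates the data. Competing models need only be admissible.

**Assumption 5** *Possibly after changing the sign of the regressor, of the outcome, or of both, there is $a>0$ with the following property. For each compact $\mathcal Q$ there is $C<\infty$ such that*

$$F_q(t)+\rho_q(t)\le C\min\{1,e^{-at}\}\qquad\text{for all }q\in\mathcal Q,\ t\in\mathbb R.$$

Thus the distribution of $y^*$ escapes to one end of its range, at an exponential rate, as $x^*$ goes to one end of its own. Nothing further is required at the other end, and the researcher need not know which ends are involved. Quantile curves that level off in both directions are ruled out.

**Assumption 6** *Let $L=\log(v/(1-v))$. For each $q$, the functions $|L(q,z)|$ and $1/\partial_qL(q,z)$ are bounded by a polynomial in $|z|$.*

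This condition allows us to use Fourier transforms without restricting the growth of $\Lambda$ or its smoothness in $w$.

We say that the model has a *linear index* if $y^*=G(x^*+\eta)$, where $G$ is a monotone bijection of $\mathbb R$ and $\eta$ is independent of $(x^*,w)$.

**Assumption 7** *The model does not have a linear index.*

By Lemma 1 in the Appendix, Assumption 7 holds if and only if the observable function $W$ depends on $z$. When $\Delta x$ is independent of $w$, so is $\varepsilon$. The condition then says that the copula of $(y,x)$ given $w$ varies with $w$.

To illustrate the assumptions, suppose that $f$ is normal, logistic or Laplace. More generally, $f$ may be any positive log-concave density with $f'/f$ polynomially bounded. Let

$$y^*=m(x^*)+\sigma(x^*)\eta, \tag{4}$$

where $\eta$ is standard normal or logistic and is independent of $(x^*,w)$. Let $m$ and $\sigma$ have continuous, polynomially bounded derivatives, and let $\sigma$ be bounded and bounded away from zero. Finally, let $|m(t)/t|$ be bounded away from zero as $t\to+\infty$ or as $t\to-\infty$. Lemma 6 shows that Assumptions 4–6 then hold, and that Assumption 7 holds unless $m$ is affine and $\sigma$ is constant.

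**Theorem 1** *Let the data be generated by a model satisfying Assumptions 1–7. Every admissible model that yields the same distribution of $(y,x,w)$ yields the same distribution of $(y,x,x^*,w)$. In particular, $f$ is identified and, for almost every $w$, so are the distribution of $\Delta x$ given $w$ and the function $(\tau,x^*)\mapsto Q_\tau(x^*,w)$ on $(0,1)\times\mathbb R$. The functions $\Lambda$ and $g$ are identified up to a common increasing relabeling of $y^*$.*

The proof is in the Appendix, and we describe its main steps here. Mark a competing model with tildes, and let

$$\kappa(q,z)=\tilde q\big(v(q,z),z\big)$$

be the value of its index that has the same rank as $q$ at $z$. Equality of $W$ and $\tilde W$ reads

$$\tilde\phi(s)\,N(s,q,z)=\phi(s)\,\tilde N\big(s,\kappa(q,z),z\big)\qquad\text{for all }s,q,z. \tag{5}$$

The two models agree about the direct effect of $w$ exactly when the function

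$$b_q(z)=\partial_z\kappa(q,z)/\partial_q\kappa(q,z)$$

vanishes identically. In that case an argument in the style of Kotlarski (1967) and Schennach (2008) completes the proof. The task is to show that $b$ vanishes.

The identity $F_q*F_r=F_r*F_q$ is a linear relation among the translates of $F_q$ and $F_r$. Similar cross-relations are used in blind channel identification (Xu, Liu, Tong, and Kailath (1995)). Equation (5) transfers this relation to the competing model, where it can be differentiated and then transferred back. Define the Laplace transforms

$$K_q(\lambda)=\int e^{\lambda t}F_q(t)\,dt,\qquad \dot K_q(\lambda)=\int e^{\lambda t}\rho_q(t)\,dt,\qquad 0<\operatorname{Re}\lambda<a,$$

and let $\hat b_q$ be the Fourier transform of $b_q$. The outcome of the transfer is

$$\dot K_q(\lambda)\,K_r(\lambda+\mathbf i\omega)\,\hat b_q(\omega)=\dot K_r(\lambda)\,K_q(\lambda+\mathbf i\omega)\,\hat b_r(\omega). \tag{6}$$

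The competing model enters this equation only through $b$, which does not depend on $\lambda$. If $b\ne0$, it follows that $K_q(\lambda)$ solves a linear differential equation in $q$ of order one or two, with constant coefficients after a relabeling of $q$. Since $F_q$ is a probability that increases with $q$, the only possible solutions are translates of a single function. This is the linear index model.

Assumption 2 serves only to establish (5) for every $z$. If attention is restricted to models in which $N(s,\cdot,\cdot)$ is real analytic, then (5) extends from any interval, and it suffices that the support of $z$ contain one.

Assumption 7 cannot simply be dropped. Let $y=\beta x^*+\gamma z+\eta$ with $\beta\neq0$. Let $\Delta x^*$, $\Delta x$ and $\eta$ be centered normal variables, independent of each other and of $w$, with positive variances $\sigma_*^2$, $\sigma_x^2$ and $\sigma_\eta^2$. The data reveal only

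$$\beta+\gamma,\qquad \beta\sigma_*^2,\qquad \sigma_*^2+\sigma_x^2,\qquad \beta^2\sigma_*^2+\sigma_\eta^2 .$$

Any small change in $\sigma_*^2$ can be offset by the other four parameters, and doing so changes $\beta$. When covariate effects are additive, every failure of identification involves a linear model and a normal first stage.

**Theorem 2** *Consider only admissible models with $\Lambda(w,q)=q+h(w)$, so that $Q_\tau(x^*,w)=g(x^*,\tau)+h(w)$. Let the data be generated by such a model satisfying Assumptions 5 and 6. The conclusion of Theorem 1 holds within this class unless both of the following are true:*

*(i) $y^*=\beta x^*+\eta$, with $\eta$ independent of $(x^*,w)$;*

*(ii) $\Delta x^*$ is normal.*

Thus the exception found by Reiersøl (1950) for the linear model remains the only one when the quantile curves and the covariate effect are nonparametric.

## 3 Estimation

Let $Q^y_p(w)=\Lambda(w,q(p,z))$ be the $p$ quantile of $y$ given $w$. By Equation (1),

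$$Q_\tau(x^*,w)=Q^y_{A(\tau,x^*,z)}(w),\qquad A(\tau,t,z)=v\big(g(t,\tau),z\big). \tag{7}$$

The function of interest is therefore an ordinary quantile regression of $y$ on $w$, evaluated at an adjusted level $A$. This level depends only on $\theta=(f,F)$. We can estimate it without modeling $\Lambda$ or the distribution of $\Delta x$.

**Assumption 8** *The observations $(y_i,x_i,w_i)$, $i=1,\dots,n$, are iid with $w_i\in\mathbb R^k$. First-step estimates $\hat z_i$ and $\hat V_i$ satisfy*

$$\frac1n\sum_{i=1}^n\Big(\min\{1,|\hat z_i-z_i|\}+|\hat V_i-V_i|\Big)\xrightarrow{p}0 .$$

The first steps involve only a conditional mean and a conditional distribution function of observed variables, and no rate of convergence is required.

Call $(f,F)$ a *regular pair* if it satisfies Assumption 4, $f$ has mean zero, and $\phi$ is nonzero on a dense set. Every admissible model gives a regular pair.

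**Assumption 9** *(i) $\Theta$ is a compact metric space of regular pairs that contains the true pair $\theta_0$.*

*(ii) The map $\theta\mapsto f_\theta$ is continuous in $L^1$, and $F_{\theta,q}(t)$ is continuous in $(\theta,q,t)$.*

*(iii) The closed sets $\Theta_n\subset\Theta$ contain points $\theta_n\to\theta_0$.*

For example, $F$ could be given by (4), with $m$ and $\sigma$ uniformly Lipschitz and with $m(0)$ and $\log\sigma$ uniformly bounded. The density $f$ could be a centered location mixture of normals, with the mixing distribution and the log variance confined to fixed compact intervals. No normalization of $y^*$ is needed, because $A$ is unaffected by relabeling.

Equation (3) suggests the moment function

$$\mu_\theta(s,p;V,\varepsilon,z)=\Big[\phi_\theta(s)1(V\le p)-N_\theta\big(s,q_\theta(p,z),z\big)\Big]e^{\mathbf is\varepsilon}.$$

It is bounded by 2, and at $\theta_0$ it has mean zero given $w$. We use exponential weights, as in Bierens (1982). Fix a probability measure $\pi$ with full support on $\mathbb R\times(0,1)\times\mathbb R^k$, and let $\hat\theta$ be a measurable minimizer over $\Theta_n$ of

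$$\hat M(\theta)=\int\Big|\frac1n\sum_{i=1}^n\mu_\theta(s,p;\hat V_i,x_i-\hat z_i,\hat z_i)\,e^{\mathbf i\xi'w_i}\Big|^2\pi(ds,dp,d\xi).$$

Let $\hat A=A_{\hat\theta}$. Given estimators $\hat Z$ and $\hat Q^y$, define $\hat Q_\tau(x^*,w)$ by substituting them and $\hat A$ into (7).

**Theorem 3** *Under Assumptions 1–9, $\hat A$ converges in probability to $A$, uniformly on compact subsets of $(0,1)\times\mathbb R^2$. Suppose also that, at a given $w$, $\hat Z(w)$ is consistent and $\hat Q^y_p(w)$ is consistent uniformly for $p$ in compact subsets of $(0,1)$. Then, for every compact $\mathcal C\subset(0,1)\times\mathbb R$,*

$$\sup_{(\tau,x^*)\in\mathcal C}\big|\hat Q_\tau(x^*,w)-Q_\tau(x^*,w)\big|\xrightarrow{p}0 .$$

## 4 Conclusion

Under the conditions given here, a covariate can correct a nonparametric quantile regression for measurement error even if it has an unknown rank-preserving effect on the outcome. That effect is itself identified, so exclusion becomes a hypothesis that can be examined. We have not determined which linear index models are identified when $\Lambda$ is unrestricted. We have also not treated several mismeasured regressors or rates of convergence.

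## References

Athey, S., and G. W. Imbens (2006): "Identification and Inference in Nonlinear Difference-in-Differences Models," *Econometrica*, 74, 431–497.

Ben-Moshe, D., X. D'Haultfœuille, and A. Lewbel (2017): "Identification of Additive and Polynomial Models of Mismeasured Regressors without Instruments," *Journal of Econometrics*, 200, 207–222.

Bierens, H. J. (1982): "Consistent Model Specification Tests," *Journal of Econometrics*, 20, 105–134.

D'Haultfœuille, X., S. Hoderlein, and Y. Sasaki (2023): "Nonparametric Difference-in-Differences in Repeated Cross-Sections with Continuous Treatments," *Journal of Econometrics*, 234, 664–690.

Evdokimov, K. S., and A. Zeleneev (2024): "Nonparametric Identification and Estimation with Non-Classical Errors-in-Variables," arXiv:2403.11309.

Firpo, S., A. F. Galvao, and S. Song (2017): "Measurement Errors in Quantile Regression Models," *Journal of Econometrics*, 198, 146–164.

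Hu, Y., and S. M. Schennach (2008): "Instrumental Variable Treatment of Nonclassical Measurement Error Models," *Econometrica*, 76, 195–216.

Hu, Y., S. M. Schennach, and J.-L. Shiu (2022): "Identification of Nonparametric Monotonic Regression Models with Continuous Nonclassical Measurement Errors," *Journal of Econometrics*, 226, 269–294.

Klein, R., and F. Vella (2010): "Estimating a Class of Triangular Simultaneous Equations Models without Exclusion Restrictions," *Journal of Econometrics*, 154, 154–164.

Kotlarski, I. (1967): "On Characterizing the Gamma and the Normal Distribution," *Pacific Journal of Mathematics*, 20, 69–76.

Lewbel, A. (2012): "Using Heteroscedasticity to Identify and Estimate Mismeasured and Endogenous Regressor Models," *Journal of Business & Economic Statistics*, 30, 67–80.

Newey, W. K., and D. McFadden (1994): "Large Sample Estimation and Hypothesis Testing," in *Handbook of Econometrics*, vol. IV. Elsevier.

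Reiersøl, O. (1950): "Identifiability of a Linear Relation between Variables Which Are Subject to Error," *Econometrica*, 18, 375–389.

Rudin, W. (1991): *Functional Analysis*, 2nd ed. McGraw-Hill.

Schennach, S. M. (2007): "Instrumental Variable Estimation of Nonlinear Errors-in-Variables Models," *Econometrica*, 75, 201–239.

——— (2008): "Quantile Regression with Mismeasured Covariates," *Econometric Theory*, 24, 1010–1043.

Schennach, S. M., and Y. Hu (2013): "Nonparametric Identification and Semiparametric Estimation of Classical Measurement Error Models without Side Information," *Journal of the American Statistical Association*, 108, 177–186.

Wei, Y., and R. J. Carroll (2009): "Quantile Regression with Measurement Error," *Journal of the American Statistical Association*, 104, 1129–1143.

Xu, G., H. Liu, L. Tong, and T. Kailath (1995): "A Least-Squares Approach to Blind Channel Identification," *IEEE Transactions on Signal Processing*, 43, 2982–2993.

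## A Proofs

Changes of sign preserve the other assumptions and all conclusions, so we take the bound in Assumption 5 to hold as written. Dots denote derivatives with respect to $q$. Fourier transforms follow the convention $\hat k(\omega)=\int k(t)e^{\mathbf i\omega t}dt$, extended to tempered distributions. The constant $C$ may change from line to line.

By Assumption 5, $K_q$ and $\dot K_q$ are analytic on the strip $\mathbb S=\{0<\operatorname{Re}\lambda<a\}$ and jointly continuous in $(q,\lambda)$, and $\dot K_q=\partial_qK_q$. Both are positive on $(0,a)$, so their zeros in $\mathbb S$ are isolated.

### A.1 Identification

**Lemma 1** *Under Assumptions 1–5, the following are equivalent:*

*(i) the model has a linear index;*

*(ii) $F_q=F_0(\cdot-d(q))$ for all $q$ and some function $d$;*

*(iii) $W$ does not depend on $z$.*

*In this case $d$ is a $C^1$ bijection of $\mathbb R$ with $\dot d>0$.*

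**Proof.** Clearly (i) implies (ii). Fix $\lambda\in(0,a)$. By monotone and dominated convergence, $q\mapsto K_q(\lambda)$ maps $\mathbb R$ onto $(0,\infty)$, and its derivative is positive and continuous.

Under (ii), $K_q(\lambda)=e^{\lambda d(q)}K_0(\lambda)$, which gives the stated properties of $d$. Then $P[d(y^*)-x^*\le r\mid x^*,w]=F_0(-r)$, which is (i). Also, $N(s,q,z)=N(s,0,z-d(q))$. Taking $s=0$ shows that $z-d(q(p,z))$ depends only on $p$, and (iii) follows.

Under (iii), uniqueness of Fourier transforms and $f>0$ give $F_{q(p,z)}(z+\cdot)=F_{q(p,0)}$. Take $p=v(0,0)$. Then $F_{q(p,z)}=F_0(\cdot-z)$, and so $K_{q(p,z)}(\lambda)=e^{\lambda z}K_0(\lambda)$. Hence $q(p,z)$ ranges over $\mathbb R$ as $z$ does, which gives (ii). ■

In Lemmas 2–5, $(f,F)$ is a regular pair satisfying Assumptions 5 and 6, and $(\tilde f,\tilde F)$ is any regular pair for which (5) holds.

Write $f_s(u)=f(u)e^{\mathbf isu}$. Both $f_s$ and $f_s'$ are integrable. Hence $N$ is $C^1$ in $(q,z)$, with

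$$\partial_qN=\int\rho_q(z+u)f_s(u)\,du,\qquad \partial_zN=-\int F_q(z+u)f_s'(u)\,du. \tag{8}$$

The same holds for $\tilde N$. Since $\partial_qv$ and $\partial_q\tilde v$ are positive, $\kappa$ is $C^1$, and $\kappa(\cdot,z)$ is a bijection of $\mathbb R$ with positive derivative. Thus $b_q(z)$ is real and continuous in $(q,z)$. Differentiating (5) in $q$ and in $z$ and combining the results gives

$$\tilde\phi(s)\,b_q(z)\,\partial_qN(s,q,z)=\tilde\phi(s)\,\partial_zN(s,q,z)-\phi(s)\,(\partial_z\tilde N)\big(s,\kappa(q,z),z\big). \tag{9}$$

**Lemma 2** *For each $q$, $b_q$ is polynomially bounded.*

**Proof.** Take $\alpha$ small enough that Assumption 4(i) holds for both densities, and let $\ell=f'/f$. We claim that if $0\le P\le1$ and $\int Pf=p\in(0,1)$, then

$$\Big|\int Pf'\Big|\le Cp(1-p)\Big(1+\Big|\log\frac p{1-p}\Big|\Big)^{1/\alpha}. \tag{10}$$

Since $\int f'=0$, we may replace $P$ by $1-P$ and so assume $p\le1/2$. With $T=(2\log(1/p))^{1/\alpha}$,

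$$\int P|\ell|f\le Tp+\int_{|\ell|>T}|\ell|f\le Tp+Ce^{-T^\alpha/2}=(T+C)p,$$

which proves the claim. The same bound holds for $\tilde f$.

Now set $s=0$ in (9). The function $F_q(z+\cdot)$ has mean $v(q,z)$ under $f$, and $\tilde F_{\kappa(q,z)}(z+\cdot)$ has the same mean under $\tilde f$. So (8) and (10) give

$$|b_q|\,\partial_qv\le Cv(1-v)(1+|L|)^{1/\alpha}.$$

Since $\partial_qv=v(1-v)\,\partial_qL$, the result follows from Assumption 6. ■

**Lemma 3** *For all $q,r\in\mathbb R$ and $\lambda\in\mathbb S$, Equation (6) holds as an identity between distributions in $\omega$.*

**Proof.** Fix $q$, $r$ and $t$. For a function $\psi$ of the index and of $z$, write

$$\mathcal R[\psi]=\int\psi(q,z)F_r(t-z)\,dz-\int\psi(r,z)F_q(t-z)\,dz .$$

We first record the bounds that justify Fubini's theorem below. The scores have finite third moments, so Hölder's inequality gives, for each fixed $s$,

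$$\int F_q(z+u)\big(f+|f_s'|\big)du+\int\tilde F_{\kappa(q,z)}(z+u)\big(\tilde f+|\tilde f_s'|\big)du\le Cv(q,z)^{2/3}.$$

By (9) at $s=0$, we also have $|b_q(z)|\int\rho_q(z+u)f(u)\,du\le Cv(q,z)^{2/3}$. For $z\ge1$,

$$v(q,z)\le Ce^{-az/2}+P[\Delta x^*<-z/2]\le Cz^{-2},$$

while $F_r(t-z)\le Ce^{az}$ for $z\le1$. Therefore $\int v(q,z)^{2/3}F_r(t-z)\,dz<\infty$. The same bounds hold with $q$ and $r$ exchanged.

For fixed $u$, let $I(u)$, $\tilde I(u)$ and $J(u)$ be the results of applying $\mathcal R$ to the following functions of $(q',z)$, respectively:

$$F_{q'}(z+u),\qquad \tilde F_{\kappa(q',z)}(z+u),\qquad b_{q'}(z)\rho_{q'}(z+u).$$

By the bounds above, these are defined for almost every $u$, and $If$, $\tilde I\tilde f$ and $Jf$ are integrable. Both integrals in $I(u)$ equal $(F_q*F_r)(t+u)$, so $I=0$.

Applying $\mathcal R$ to (5) gives

$$\phi(s)\int\tilde I\tilde f_s=\tilde\phi(s)\int If_s=0 .$$

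The Fourier transform of $\tilde I\tilde f$ thus vanishes on a dense set. Since $\tilde f>0$, we get $\tilde I=0$ almost everywhere.

Applying $\mathcal R$ to (9) and using (8) now gives

$$\tilde\phi(s)\int Jf_s=-\tilde\phi(s)\int If_s'+\phi(s)\int\tilde I\tilde f_s'=0 .$$

By the same reasoning, $J=0$ almost everywhere. That is, for almost every $u$,

$$\int b_q(z)\rho_q(z+u)F_r(t-z)\,dz=\int b_r(z)\rho_r(z+u)F_q(t-z)\,dz .$$

Multiply by $e^{\lambda(t+u)}=e^{\lambda(z+u)}e^{\lambda(t-z)}$ and integrate over $u$. The function $F_r^\lambda(t)=e^{\lambda t}F_r(t)$ decays exponentially in both directions. By Lemma 2, the double integrals therefore converge absolutely, and

$$\dot K_q(\lambda)\,(b_q*F_r^\lambda)(t)=\dot K_r(\lambda)\,(b_r*F_q^\lambda)(t).$$

This holds for every $t$. The Fourier transform of $F_r^\lambda$ is $K_r(\lambda+\mathbf i\omega)$, which is smooth in $\omega$ with bounded derivatives. Taking Fourier transforms gives (6). ■

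**Lemma 4** *If $b$ is not identically zero, then every $F_q$ is a translate of $F_0$.*

**Proof.** Define the meromorphic functions

$$R_q=K_q/K_0,\qquad P_q=\dot K_q/\dot K_0,\qquad D_q=\dot K_q/K_q$$

on $\mathbb S$. Primes on functions of $\lambda$ denote derivatives in $\lambda$.

*Step 1: consequences of (6).* Fix $q$ and $\omega_0$, and set $r=0$ in (6). For all $\lambda$ outside a discrete set, none of the four coefficients in (6) vanishes at $\omega_0$. For such $\lambda$,

$$\hat b_q=H_\lambda\hat b_0\ \text{ near }\omega_0,\qquad H_\lambda(\omega)=R_q(\lambda+\mathbf i\omega)/P_q(\lambda), \tag{11}$$

and $H_\lambda$ is smooth and nonzero near $\omega_0$. Hence all the $\hat b_q$ have the same support $\Sigma$. This set is nonempty, and it is symmetric because $b_q$ is real.

For two such values $\lambda_1$ and $\lambda_2$, we have $(H_{\lambda_1}-H_{\lambda_2})\hat b_0=0$ near $\omega_0$. If $\omega_0\in\Sigma$, this forces $H_{\lambda_1}(\omega_0)=H_{\lambda_2}(\omega_0)$. So there are constants $B_q(\omega)\neq0$, with $B_0(\omega)=1$, such that

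$$R_q(\lambda+\mathbf i\omega)=B_q(\omega)P_q(\lambda)\qquad\text{for all }\omega\in\Sigma. \tag{12}$$

We distinguish two cases.

* Case (a): $R_q'/R_q$ is constant in $\lambda$ for every $q$.
* Case (b): $R_q'/R_q$ is nonconstant for some $q$.

In case (b), take such a $q$ and any $\omega_0\in\Sigma$. By (12),

$$\partial_\omega H_\lambda(\omega_0)=\mathbf iB_q(\omega_0)\,(R_q'/R_q)(\lambda+\mathbf i\omega_0),$$

which varies with $\lambda$. Some difference $H_{\lambda_1}-H_{\lambda_2}$ therefore has a simple zero at $\omega_0$. Hence $(\omega-\omega_0)\hat b_0=0$ near $\omega_0$, so that $\hat b_0$ is locally a multiple of the Dirac mass $\delta_{\omega_0}$. Thus $\Sigma$ is discrete in case (b), and (11) gives, for every $q$,

$$\hat b_q=\sum_{\omega\in\Sigma}B_q(\omega)\,a_\omega\,\delta_\omega, \tag{13}$$

with nonzero constants $a_\omega$.

*Step 2: relabeling the index.* Call the model *multiplicative* if $D_q/D_0=P_q/R_q$ is constant in $\lambda$ for every $q$. We show that, whether or not the model is multiplicative, there are a real number $\nu$ and a $C^1$ function $c(q)$, with $c(0)=0$ and $\dot c>0$, such that

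$$\dot c(q)\,b_q(z)=b_0\big(z-\nu c(q)\big). \tag{14}$$

Suppose first that the model is multiplicative. Put $\chi=D_0$ and $\dot c=D_q/D_0$. Evaluation at a real $\lambda$ shows that $\dot c$ is positive and continuous. Solving $\dot K_q=\dot c\chi K_q$ gives

$$K_q=K_0\,e^{c(q)\chi} \tag{15}$$

away from the zeros of $K_0$. Consequently,

$$\dot c\,H_\lambda(\omega)=\exp\big(c\,[\chi(\lambda+\mathbf i\omega)-\chi(\lambda)]\big).$$

In case (a), $\chi$ is affine. Its slope $\nu$ is real, because $\chi$ is real on $(0,a)$. Then (11) gives $\dot c\,\hat b_q=e^{\mathbf i\nu c\omega}\hat b_0$, which is (14).

In case (b), $\chi'$ is nonconstant. The real numbers $\omega$ for which $\chi(\lambda+\mathbf i\omega)-\chi(\lambda)$ is constant in $\lambda$ are those for which $\mathbf i\omega$ is a period of $\chi'$. They form a discrete subgroup of $\mathbb R$, which contains $\Sigma$ by (12). On this subgroup the constant is additive in $\omega$, so it equals $\mathbf i\nu\omega$ for some $\nu\in\mathbb C$. Thus $\dot c\,B_q(\omega)=e^{\mathbf i\nu c\omega}$ on $\Sigma$. If $\Sigma=\{0\}$, we may take $\nu=0$. Otherwise, note that $B_q(-\omega)=\overline{B_q(\omega)}$ for all $q$, because $b_q$ is real. This forces $\nu$ to be real. Equation (13) then gives (14).

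Suppose now that the model is not multiplicative. In case (a), $R_q(\lambda+\mathbf i\omega)$ would be a constant multiple of $R_q(\lambda)$, and (12) would make the model multiplicative. So we are in case (b). Take $\omega_1,\omega_2\in\Sigma$, and put $\Omega=\omega_1-\omega_2$ and $\vartheta_q=B_q(\omega_1)/B_q(\omega_2)$. By (12),

$$R_q(\lambda+\mathbf i\Omega)=\vartheta_qR_q(\lambda),\qquad P_q(\lambda+\mathbf i\Omega)=\vartheta_qP_q(\lambda).$$

The first identity shows that $\vartheta_q$ is $C^1$ in $q$. Its logarithmic derivative in $q$ is

$$D_q(\lambda+\mathbf i\Omega)=D_q(\lambda)+k_q,\qquad k_q=\dot\vartheta_q/\vartheta_q .$$

The two identities together show that $D_q/D_0$ is invariant under $\lambda\mapsto\lambda+\mathbf i\Omega$. Hence $(D_q+k_q)/(D_0+k_0)=D_q/D_0$, or

$$k_qD_0=k_0D_q .$$

Since the model is not multiplicative, $k_0=0$. Then $k_q=0$ for all $q$, and $\vartheta_q=\vartheta_0=1$.

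It follows that $B_q(\omega)=B_q$ is the same for all $\omega\in\Sigma$, and (13) gives $b_q=B_qb_0$. So $B_q$ is real, continuous and nonzero, and it is positive because $B_0=1$. Equation (14) holds with $\dot c=1/B_q$ and $\nu=0$.

We record one more fact about the nonmultiplicative case. Fix $\omega\in\Sigma$. Apply (12) at $(\lambda,\omega)$ and at $(\lambda+\mathbf i\omega,-\omega)$. With $\partial_c=B_q\partial_q$, this gives

$$\partial_cK_q(\lambda)=\frac{\dot K_0(\lambda)}{K_0(\lambda+\mathbf i\omega)}K_q(\lambda+\mathbf i\omega),\qquad \partial_cK_q(\lambda+\mathbf i\omega)=\frac{\dot K_0(\lambda+\mathbf i\omega)}{K_0(\lambda)}K_q(\lambda).$$

Therefore, for all $\lambda\in(0,a)$ with $K_0(\lambda+\mathbf i\omega)\neq0$,

$$\partial_c^2K_q(\lambda)=D_0(\lambda)D_0(\lambda+\mathbf i\omega)\,K_q(\lambda). \tag{16}$$

*Step 3: $c$ maps onto $\mathbb R$.* Since $\kappa(\cdot,z)$ is a bijection for every $z$, each level set of $\kappa$ is the graph of a $C^1$ function $q(z)$ defined on all of $\mathbb R$. Along it, $dq/dz=-b_q(z)$. By (14),

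$$dc/dz=-b_0(z-\nu c).$$

The function $b_0$ is continuous and not identically zero. Choose $z_1$, $h>0$ and constants $0<m_1\le m_2$ such that $m_1\le|b_0|\le m_2$ on $[z_1-h,z_1+h]$.

Given any $c_0\in c(\mathbb R)$, follow the level set through the point where $c=c_0$ and $z=z_0:=z_1+\nu c_0$. The quantity $z-\nu c$ remains in $[z_1-h,z_1+h]$ as long as $|z-z_0|\le h':=h/(1+|\nu|m_2)$. Over that range $dc/dz$ has a constant sign and magnitude at least $m_1$. So $c(\mathbb R)$ contains $[c_0-m_1h',c_0+m_1h']$. Since $m_1h'$ does not depend on $c_0$, we have $c(\mathbb R)=\mathbb R$.

*Step 4: positivity.* Suppose that the model is not multiplicative, and take $\lambda$ as in (16). As a function of $c$, $K_q(\lambda)$ is positive and strictly increasing on the whole real line. The coefficient in (16) is therefore real. It cannot be negative or zero, because the solution would then be oscillating or affine. So

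$$K_q(\lambda)=C_1e^{\varrho c}+C_2e^{-\varrho c}$$

for some $\varrho=\varrho(\lambda)>0$. Letting $c\to-\infty$, positivity gives $C_2\ge0$ and monotonicity gives $C_2\le0$. Hence $D_q(\lambda)=\dot c(q)\varrho(\lambda)$. The ratio $D_q/D_0$ thus takes the same value at all these $\lambda$, and so is constant on $\mathbb S$. This is a contradiction.

The model is therefore multiplicative. By (15) and Step 3, $\log K_0+c\chi$ is the logarithm of the Laplace transform of a positive function for every real $c$. It is consequently convex on $(0,a)$ for every real $c$, which requires $\chi''=0$. Write $\chi(\lambda)=\chi_0+\chi_1\lambda$. Uniqueness of Laplace transforms gives

$$F_q(t)=e^{\chi_0c(q)}F_0\big(t-\chi_1c(q)\big).$$

Since $F_q\le1$ and $c$ ranges over $\mathbb R$, we must have $\chi_0=0$. ■

**Lemma 5** *If $b\equiv0$, then $\kappa(q,z)=\kappa(q)$, $\tilde f=f$, and $\tilde F_{\kappa(q)}=F_q$ for all $q$.*

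**Proof.** The first claim is immediate.

We next show that the support of $\hat F_q$ is $\mathbb R$. Suppose that $\hat F_q$ vanishes on an interval. Take a nonzero Schwartz function $\psi$ whose Fourier transform is supported in a small neighborhood of zero. The Fourier transform of $\psi F_q$ then vanishes on a smaller interval. The Laplace transform of $\psi F_q$ is analytic on $\mathbb S$, continuous up to the imaginary axis, and zero on a segment of that axis. By the reflection principle it vanishes identically. This contradicts $F_q>0$.

Write $(P\star k)(z)=\int P(z+u)k(u)\,du$, so that $(P\star k_1)\star k_2=P\star(k_1*k_2)$. Using (5) first at $s$ and then at $0$,

$$\tilde\phi(s)\,F_q\star(f_s*\tilde f)=\phi(s)\,\tilde F_{\kappa(q)}\star(\tilde f_s*\tilde f)=\phi(s)\,F_q\star(f*\tilde f_s).$$

If the convolution of a bounded function $P$ with an integrable function $k$ is zero, then $\hat k$ vanishes on the support of $\hat P$ (Rudin (1991), Theorem 9.3). Hence, for all $s$ and $\zeta$,

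$$\tilde\phi(s)\,\phi(s+\zeta)\,\tilde\phi(\zeta)=\phi(s)\,\phi(\zeta)\,\tilde\phi(s+\zeta). \tag{17}$$

Differentiate in $s$ at $s=0$. Both densities have mean zero, so $\phi'\tilde\phi=\phi\tilde\phi'$. Thus $\phi=\tilde\phi\neq0$ on some interval $(-s_0,s_0)$. By (17), $\tilde\phi/\phi$ then takes the same value at any two points of $\{\phi\ne0\}$ that are less than $s_0$ apart. This set is dense, so $\tilde\phi=\phi$ everywhere.

Finally, (5), uniqueness of Fourier transforms and $f>0$ give $\tilde F_{\kappa(q)}=F_q$. ■

**Proof of Theorem 1.** Two admissible models with the same distribution of $(y,x,w)$ share $z$, $\varepsilon$ and $V$. By (3) and Assumption 3, for almost every $w$, Equation (5) holds at $z=Z(w)$ for all $q$ and for a dense set of $s$. By continuity and Assumption 2, it holds for all $(s,q,z)$.

Assumption 7 and Lemmas 1 and 4 give $b\equiv0$. Lemma 5 then gives $\tilde f=f$ and $\tilde F_{\kappa(q)}=F_q$. For almost every $w$, both $\Lambda(w,q)$ and $\tilde\Lambda(w,\kappa(q))$ equal the $v(q,z)$ quantile of $y$ given $w$, for all $q$. The second equation in (3) determines $E[e^{\mathbf is\Delta x}\mid w]$ on a dense set, and hence everywhere. By Assumption 1, these objects determine the distribution of $(y,x,x^*,w)$. ■

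**Proof of Theorem 2.** By Theorem 1 we may assume that the true model has a linear index. Let $d$ be as in Lemma 1, and let $G=d^{-1}$.

Consider an equivalent additive model. Equation (5) holds as before. Equating the quantiles of $y$ given $w$ gives $q+h(w)=\kappa(q,z)+\tilde h(w)$. By continuity and Assumption 2, $\kappa(q,z)=q+j(z)$ for a $C^1$ function $j$. After moving a constant between $\tilde y^*$ and $\tilde h$, we may take $j(0)=0$. If $j\equiv0$, Lemma 5 applies and the proof ends as above. Suppose then that $j$ is not constant. We show that (i) and (ii) hold.

By Lemma 1 and (5), $\tilde N(s,\tilde q(p,z),z)$ does not depend on $z$. By uniqueness of Fourier transforms,

$$\tilde F_{T_z(q)}=\tilde F_q(\cdot-z),\qquad\text{where } T_z(q)=G\big(z+d(q)\big)+j(z). \tag{18}$$

Since $\tilde F_q$ is strictly increasing in $q$, it follows that $T_{z'}\circ T_z=T_{z+z'}$. Differentiate this identity in $z'$ at zero, and put $Y=G'\circ d$, a positive continuous function. As $G(z+d(\cdot))$ maps onto $\mathbb R$, we obtain

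$$Y\big(q+j(z)\big)-Y(q)=j'(z)-j'(0)\qquad\text{for all }q,z.$$

The numbers $r$ for which $Y(\cdot+r)-Y$ is constant form a group. This group contains the range of $j$, which is a nondegenerate interval, and so it equals $\mathbb R$. Thus $Y$ is affine. Being positive on $\mathbb R$, it equals a constant $\beta>0$. Hence $G$ is affine, and (i) holds.

Moreover, $j(z)=\gamma z$ for some $\gamma\ne0$. Put $\tilde\beta=\beta+\gamma$. Then (18) gives $\tilde F_q(t)=\tilde F_{q-\tilde\beta t}(0)$, so that $\tilde y^*=\tilde\beta\tilde x^*+\tilde\eta$ with $\tilde\eta$ independent of $(\tilde x^*,w)$.

The rest is the classical argument for the linear model (Reiersøl (1950)). Set $z=0$ in (5) and take Fourier–Stieltjes transforms in $q$:

$$\tilde\phi(s)\,\phi(s+\beta\zeta)\,E[e^{\mathbf i\zeta\eta}]=\phi(s)\,\tilde\phi(s+\tilde\beta\zeta)\,E[e^{\mathbf i\zeta\tilde\eta}].$$

Near the origin, $\log\phi(s+\beta\zeta)$ is therefore the sum of a function of $s+\tilde\beta\zeta$, a function of $s$ and a function of $\zeta$. Finite differences in the directions $(-\tilde\beta,1)$, $(0,1)$ and $(1,0)$ remove these three terms. Since $\beta\neq\tilde\beta$ and $\beta\ne0$, all third differences of $\log\phi$ vanish near zero. So $\log\phi$ is quadratic there, and $\phi$ agrees with a normal characteristic function near zero. The normal distribution is determined by its moments, which gives (ii). ■

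**Lemma 6** *Under the conditions stated with Equation (4), Assumptions 4–6 hold. Assumption 7 holds unless $m$ is affine and $\sigma$ is constant.*

**Proof.** Let $|f'/f|\le C(1+|u|)^k$ with $k\ge1$. A log-concave density has exponentially decaying tails, so Assumption 4(i) holds with $\alpha=1/(2k)$. Assumptions 4(ii) and 5 follow directly from $F_q(t)=F_\eta\big((q-m(t))/\sigma(t)\big)$, where $F_\eta$ is the distribution function of $\eta$.

Fix $q$. Restricting the integrals that define $v$ and $1-v$ to $z+u\in[0,1]$ gives

$$v(1-v)\ge\exp\big(-C(1+|z|)^{k+1}\big). \tag{19}$$

So $|L|$ is polynomially bounded.

Next, let $U=F_q(z+\Delta x^*)$, so that $v(1-v)=E[U(1-U)]+\operatorname{Var}U$. We have $F_q(1-F_q)\le C\rho_q$, so the first term is at most $C\partial_qv$. For the second, let $u_0$ be the median of $f$. Log-concavity gives $\min\{P[\Delta x^*\le u],P[\Delta x^*>u]\}\le Cf(u)$. Hence, for some $k'$,

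$$\operatorname{Var}U\le E\big|U-F_q(z+u_0)\big|\le CE\big|F_q'(z+\Delta x^*)\big|\le CE\big[\rho_q(z+\Delta x^*)(1+|z+\Delta x^*|)^{k'}\big].$$

Split the last expectation at $|\Delta x^*|=(1+|z|)^{k+2}$. The inner part is at most a polynomial in $|z|$ times $\partial_qv$. By (19) and the exponential tails of $f$, the outer part contributes at most $v(1-v)/2$ when $|z|$ is large. So $1/\partial_qL=v(1-v)/\partial_qv$ is polynomially bounded, which completes the proof of Assumption 6.

Finally, suppose that the model has a linear index. Equating quantiles gives $G(t+r)=m(t)+\sigma(t)n(r)$ for some function $n$, where $G$ is $C^1$ with nonzero derivative by Lemma 1. Then $G'(t+r)=\sigma(t)n'(r)$, so $G'$ and $\sigma$ are exponential functions with the same rate. Since $\sigma$ is bounded, both are constant, and $m$ is affine. ■

### A.2 Consistency

**Proof of Theorem 3.** By Assumption 9(ii) and dominated convergence, $\phi_\theta(s)$ and $N_\theta(s,q,z)$ are jointly continuous in all their arguments. The inverse of a jointly continuous, strictly increasing function is jointly continuous. Hence $q_\theta(p,z)$, $g_\theta(t,\tau)$, $A_\theta(\tau,t,z)$ and

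$$\Psi_\theta(s,p,z)=N_\theta\big(s,q_\theta(p,z),z\big)$$

are jointly continuous as well. Define the continuous function

$$M(\theta)=\int\big|E[\mu_\theta(s,p;V,\varepsilon,z)e^{\mathbf i\xi'w}]\big|^2\,\pi(ds,dp,d\xi).$$

Fix $(s,p,\xi)$. The summand $\mu_\theta e^{\mathbf i\xi'w}$ is bounded and is continuous in $\theta$ on a compact set. Its sample average, evaluated at the true $(V_i,z_i)$, therefore converges in probability to its mean uniformly in $\theta$, by the usual uniform law of large numbers (as in Newey and McFadden (1994), Lemma 2.4).

Replacing $z_i$ by $\hat z_i$ changes this average by $o_p(1)$ uniformly in $\theta$. This follows from Assumption 8, since $\Psi_\theta(s,p,z)$ is bounded and is uniformly continuous in $(\theta,z)$ on compact sets. For the ranks, we have for every $h>0$

$$\frac1n\sum_i\big|1(\hat V_i\le p)-1(V_i\le p)\big|\le\frac1n\sum_i1(|V_i-p|\le h)+\frac1{nh}\sum_i|\hat V_i-V_i|\le2h+o_p(1).$$

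So the supremum over $\theta$ of the error in the feasible average is $o_p(1)$. It is also bounded by 4, and hence its expectation tends to zero. Integrating with respect to $\pi$ and using dominated convergence gives $\sup_\Theta|\hat M-M|\xrightarrow{p}0$.

By (3),

$$E[\mu_\theta\mid w]=E[e^{\mathbf is\Delta x}\mid w]\,\big[\phi_\theta(s)\Psi_{\theta_0}(s,p,z)-\phi_{\theta_0}(s)\Psi_\theta(s,p,z)\big]. \tag{20}$$

Thus $M(\theta_0)=0$. Conversely, let $M(\theta)=0$. By continuity and the full support of $\pi$, $E[\mu_\theta e^{\mathbf i\xi'w}]=0$ for all $(s,p,\xi)$. So, for almost every $w$, expression (20) vanishes at all rational $(s,p)$, and by continuity at all $(s,p)$. Assumptions 2 and 3 then give (5), with $\theta$ as the competing pair. By Assumption 7 and Lemmas 1, 4 and 5, $f_\theta=f$ and $F_{\theta,\kappa(q)}=F_q$. Therefore $A_\theta=A$ on the set $\Theta_0=\{M=0\}$.

Now

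$$M(\hat\theta)\le M(\theta_n)+2\sup_\Theta|\hat M-M|\xrightarrow{p}0 .$$

By compactness, the distance from $\hat\theta$ to $\Theta_0$ tends to zero in probability. The first claim follows from the uniform continuity of $A_\theta(\tau,t,z)$ on compact sets.

For the second claim, $\hat A(\tau,x^*,\hat Z(w))$ converges in probability to $A(\tau,x^*,Z(w))$ uniformly on $\mathcal C$, and the limit takes its values in a compact subset of $(0,1)$. The conclusion follows from (7), the uniform consistency of $\hat Q^y_p(w)$ and the continuity of $p\mapsto Q^y_p(w)$. ■
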